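# Randomized Filter-based Controller for Arbitrarily Accurate Attitude Tracking with Colored or Delayed Adversarial Errors on All Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a rigid body can track an attitude trajectory far more accurately than its sensors measure it. Every measurement carries an additive error of bounded root mean square (RMS) value, $N$ for the attitude sensor and $N_0$ for the gyro. The errors may be biased, colored, nonstationary, or adversarial, provided that the attitude sensor error reacts to the controller's random choices only after a delay $\Delta>0$. The inertia is known only within bounds, the disturbance is time-varying with bounded RMS value, and the control torque is not limited in advance.

A filter on $SO(3)$ is proposed that correlates the measurements with random probing rotations, and it is coupled with a control law. From every initial condition, the closed loop reaches any prescribed RMS attitude error $\varepsilon$. This holds for every smooth attitude sensor that is observable in the absence of errors. The price is an RMS angular velocity error $\nu$. For $\varepsilon$ below a constant multiple of $\min\{1,N\}$, the inequality
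$$\varepsilon^{3}\,\nu\,\min\{\varepsilon,\nu\Delta\}\ \gtrsim\ N^{2}N_0$$
is sufficient. When the disturbance bound and $\nu$ exceed explicit thresholds, it is also necessary for every causal controller. No deterministic controller attains such an accuracy with bounded RMS angular velocity.

## I. Introduction

Small satellites and aerial vehicles regulate their orientation with low-cost inertial and magnetic sensors. The errors of these sensors are rarely white or constant. They include drifting biases, vibration, interference from onboard equipment, and possibly injected signals. A basic design question is whether the tracking error must inherit their size.

Kalman-type filters [2] and nonlinear complementary filters [3] estimate the attitude together with a gyro bias. A constant bias in the vector measurements can be estimated under excitation [4], and recent observers need only scalar measurements [5], [6]. Hybrid controllers give global tracking that tolerates small measurement errors [7], and adaptive controllers handle unknown inertia and constant gyro bias [8].

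Hashim and Vamvoudakis [1] coupled a stochastic filter with a tracking controller in order to treat sensor uncertainty and disturbances in one mean-square analysis. Their model contains bias and noise in every sensor. Their stability analysis sets the vector measurement errors to zero, and they leave colored noise as an open problem.

Unstructured errors are studied in secure estimation. There the errors may be unbounded and may react instantly, but fewer than half of the sensors may be corrupted [9], [10]. Random watermarks in the input expose attacks [11]. Random challenges do the same for active sensors by exploiting the attacker's reaction delay [12].

Thus, these approaches remove a sensor error only if it has a known structure or if enough sensors are free of it. This paper requires neither. Its contributions are as follows.

1. For every smooth observable attitude sensor, the *differences* between readings at finitely many probing attitudes determine the attitude. The reason is the compactness of $SO(3)$ (Lemma 1).
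2. A randomized filter-based controller attains any prescribed RMS attitude error from every initial condition. It does so under additive errors of bounded RMS value on all sensors, given any reaction delay $\Delta>0$ for the attitude sensor error and sufficient torque. The gains from the errors and the disturbance to the attitude error can be made arbitrarily small together (Theorems 1 and 2, Corollary 1).
3. The trade-off between attitude error and angular velocity error is determined up to constants. The lower bound holds for $\varepsilon\lesssim\min\{1,N\}$ under the two explicit conditions (16) (Theorem 3). In this range, the optimal mean-square attitude error under unknown exogenous colored noise is of order $N\sqrt{N_0/\nu}$.
4. Observability, randomization, and a positive delay are each necessary for such accuracy at finite $\nu$ (Theorem 3, Corollary 2).
5. A qualitative version, with a time-average criterion, holds for all controllable and observable driftless systems on compact manifolds (Appendix).

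Several ingredients are known. Random inputs decorrelate arbitrary noise in regression and stochastic approximation, an idea developed by Goldenshluger, Polyak, and Granichin [13]–[15]. Signal injection produces derivatives of an output as virtual measurements [16]. Attitude estimation can be reduced to estimating a rotation offset [17]. The converse uses Le Cam's two-point method [18]. What appears to be new is that ordinary observability suffices for rejecting errors on all sensors, together with the global closed-loop result and the matching accuracy limit.

Section II gives the notation and Section III formulates the problem. Section IV presents the filter and Section V the control law. Section VI proves the converse. Section VII summarizes the implementation, and Section VIII concludes.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For a random vector or matrix, $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. Minkowski's inequality for sums and integrals is used without comment. The standard basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $[x]_\times y=x\times y$.

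If $A,B\in SO(3)$ differ by a rotation of angle $\vartheta\in[0,\pi]$, then $\|A-B\|=2\sin(\vartheta/2)$. The normalized distance used in [1] is
$$\|AB^\top\|_{\rm I}=\tfrac14{\rm Tr}\{\mathbf I_3-AB^\top\}=\tfrac14\|A-B\|^2 .$$
If $\dot A_i=A_i[x_i]_\times$ for $i=1,2$, then $\frac{d}{dt}(A_1A_2^\top)=A_1[x_1-x_2]_\times A_2^\top$. Hence
$$\|(A_1A_2^\top)(t)-(A_1A_2^\top)(t')\|\le\int_{t'}^{t}\|x_1-x_2\|,\qquad t'\le t. \tag{1}$$
Let $f$ be a $C^2$ function on $SO(3)$. The map $R\mapsto f(\bar AR)-f(R)$ has Lipschitz constant $O(\|\bar A-\mathbf I_3\|)$. Therefore
$$\|f(AR)-f(R)-f(\bar A\bar R)+f(\bar R)\|\le C_f\big(\|A-\bar A\|+\|\bar A-\mathbf I_3\|\,\|R-\bar R\|\big). \tag{2}$$

## III. Problem Formulation

### A. Attitude Dynamics and Measurements

The attitude $R$ and the body angular velocity $\Omega$ obey
$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega=[J\Omega]_\times\Omega+\mathcal T+d, \tag{3}$$
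where $\mathcal T$ is the control torque and $d$ is a disturbance. The measurements are
$$\Omega_m=\Omega+n_0,\qquad y=h(R)+n, \tag{4}$$
where $h:SO(3)\to\mathbb R^m$ is a known $C^3$ map. The main example is the *vector sensor* $h(R)=(R^\top r_i)_i$, with at least two non-collinear known vectors $r_i$.

**Definition 1.** The sensor $h$ is *observable* if $A=\mathbf I_3$ is the only rotation with $h(AR)=h(R)$ for all $R$.

The vector sensor is observable. So is the single scalar $h(R)={\rm Tr}\{MR\}$ when ${\rm rank}\,M\ge2$. Indeed, $SO(3)$ spans $\mathbb R^{3\times3}$, and $MA=M$ forces $A=\mathbf I_3$.

**Assumption 1.** The inertia is symmetric and satisfies $\underline J\,\mathbf I_3\le J\le\overline J\,\mathbf I_3$ with known positive bounds. Put $\chi=\overline J/\underline J$. The desired trajectory $\dot R_d=R_d[\Omega_d]_\times$ is given, $\|\Omega_d\|\le\gamma$, and $\dot\Omega_d$ is bounded.

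### B. Stochastic Formulation

Let $(\mathcal F_t)$ be a filtration, with $\mathcal F_t=\mathcal F_0$ for $t\in[-\infty,0]$. The controller's random number generator is an $\mathcal F_t$-Brownian motion $\zeta$.

**Assumption 2.** The processes $n,n_0,d$ are progressively measurable, and for all $t\ge0$,
$$\|n(t)\|_{\rm rms}\le N,\qquad\|n_0(t)\|_{\rm rms}\le N_0,\qquad\|d(t)\|_{\rm rms}\le D .$$
Moreover, $n(t)$ is $\mathcal F_{t-\Delta}$-measurable, where $\Delta\in[0,\infty]$.

Such errors, on any probability space, are called *admissible*.

The case $\Delta=\infty$ contains all exogenous errors of bounded RMS value. These include constant and drifting biases, colored noise of any spectrum and distribution, and the sampled noise simulated in [1]. For finite $\Delta$, an adversary may choose $n(t)$ knowing the controller, the true motion, and all random numbers up to time $t-\Delta$. The signals $n_0$ and $d$ may react without delay.

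Ideal continuous-time white noise has infinite power and is not covered. Neither is an attitude sensor error tied to the instantaneous motion, such as an incorrect reference vector.

A *controller* is a measurable causal map from $(\Omega_m,y,\zeta)$ to $\mathcal T$, and it is required to be well posed. That is, for every inertia, initial condition, path of $\zeta$, and locally integrable error paths, the closed loop has a unique solution on each interval $[0,t]$. This solution depends measurably on the data on that interval.

**Definition 2.** A controller *achieves* $(\varepsilon,\nu)$ if, for every $J$ in Assumption 1 and every initial condition, there is a time $t_s$ such that
$$\|R(t)-R_d(t)\|_{\rm rms}\le\varepsilon,\qquad\|\Omega(t)-\Omega_d(t)\|_{\rm rms}\le\nu \tag{5}$$
for all $t\ge t_s$ and all admissible errors.

This is global uniform ultimate boundedness in mean square with prescribed bounds. The aim is to determine the achievable pairs with $\varepsilon$ below the sensor error level $N$.

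## IV. Randomized Stochastic Filter

### A. Measurement Differences

An unknown additive error destroys the absolute value of a reading, so only differences of readings are useful. For a position sensor $y=x+n$ on the line, differences say nothing about $x$. On $SO(3)$ they lose nothing.

**Lemma 1.** If $h$ is observable, there are $V_1,\dots,V_L\in SO(3)$ and $\mu>0$ such that $F(G)=\big(h(GV_i)-h(G)\big)_{i=1}^L$ satisfies
$$\|F(G)-F(G')\|\ge\mu\|G-G'\|\qquad\text{for all }G,G'\in SO(3). \tag{6}$$

*Proof.* Put $f_V(G)=h(GV)-h(G)$. Suppose that $f_V(G)=f_V(G')$ for all $V$. Then $h(GV)-h(G'V)$ does not depend on $V$. Its integral over $V$ with respect to Haar measure is zero, so it vanishes. Observability gives $G=G'$.

Suppose next that the derivatives of all $f_V$ at $G$ vanish in the direction $[x]_\times G$. Then the function $R\mapsto\frac{d}{ds}h(e^{s[x]_\times}R)|_{s=0}$ is constant. Its Haar integral is also zero. Hence $h(e^{s[x]_\times}R)=h(R)$ for all $s$ and $R$, which gives $x=0$.

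The unit tangent bundle is compact, so finitely many $f_V$ form an immersion. An immersion of a compact manifold satisfies (6) for all pairs closer than some fixed distance. The remaining pairs form a compact set, and finitely many further $f_V$ separate them. ∎

### B. Probing Rotations

Let $a\in(0,1]$. A *probe of size $a$* consists of a random symbol $\xi$ with finitely many values, a rotation vector $x$ with $\|x\|\le\pi$, and a weight matrix $\Gamma$. Both $x$ and $\Gamma$ are Borel functions of $\xi$ and of two rotations $\hat G,R_d$. With $V=\hat G^\top e^{[x]_\times}R_d$, it is required that for all fixed $G,\hat G,R_d$,
$$\mathbb E[\Gamma]=0,\qquad\mathbb E[\Gamma\,h(GV)]=F(G), \tag{7}$$
$$\|x\|_{\rm rms}\le\pi a,\qquad\|\Gamma\|_{\rm rms}\le b/a,\qquad\|\Gamma\|\le b/a^2 . \tag{8}$$
Here $F$ is a Lipschitz map satisfying (6), and $F,\mu,b$ do not depend on $a$.

**Lemma 2.** Every observable sensor has probes of every size $a\in(0,1]$. For the vector sensor one can take $\|x\|=a$.

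*Proof.* *Vector sensor.* Let $\xi$ be uniform on $\{\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3\}$ and let $x=a\xi$. Let $\Gamma$ act on each measured vector by
$$\frac{3}{2\sin a}\,\hat G^\top[\xi]_\times R_d . \tag{9}$$
Rodrigues' formula gives
$$\mathbb E\big[[\xi]_\times e^{-a[\xi]_\times}\big]=-\sin a\;\mathbb E\big[[\xi]_\times^2\big]=\tfrac23\sin a\;\mathbf I_3 .$$
Hence (7) holds with $F(G)=(G^\top r_i)_i$, and (8) holds with $b=2$. If $q$ is the unit axis of $G'G^\top$, then
$$\|F(G)-F(G')\|^2=\|G-G'\|^2\sum_i\|q\times r_i\|^2 .$$
Non-collinearity now gives (6).

*General sensor.* Take $F$ from Lemma 1 and put $V_0=\mathbf I_3$. Let $\xi$ equal each of $0,\dots,L$ with probability $a^2/(L+1)$, and be idle otherwise. If $\xi=i$, choose $x$ so that $V=V_i$. If $\xi$ is idle, put $x=0$. For $i=1,\dots,L$, let the $i$th block of $\Gamma$ be
$$(L+1)\,a^{-2}\big(\mathbf 1\{\xi=i\}-\mathbf 1\{\xi=0\}\big)\mathbf I_m . \tag{10}$$
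Then (7) holds, and (8) holds with $b=(L+1)^{3/2}$. ∎

The vector sensor thus needs only a small dither. The general construction uses large but rare excursions, with the same order of mean-square cost.

### C. Filter Design

Fix a slot length $\tau>0$ and an integer $K\ge1$. Time is divided into frames $[T_p,T_{p+1})$ with $T_p=2pK\tau$. At time $T_p$ the filter holds a rotation $\hat G_p$, starting from $\hat G_{-1}=\hat G_0=\mathbf I_3$. Define the commanded attitude, the commanded rate $u$, and the attitude estimate by
$$U=\hat G^\top SR_d,\qquad\dot U=U[u]_\times,\qquad\hat R=\hat GU=SR_d , \tag{11}$$
where $\hat G(t)$ and $S(t)$ are as follows.

*First half of frame $p$ (correction).* Here $S=\mathbf I_3$ and
$$\hat G(t)=\hat G_{p-1}\exp\Big(\sin^2\!\Big(\frac{\pi(t-T_p)}{2K\tau}\Big)[\psi_p]_\times\Big),$$
where $e^{[\psi_p]_\times}=\hat G_{p-1}^\top\hat G_p$ and $\|\psi_p\|\le\pi$.

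*Second half of frame $p$ (probing).* Here $\hat G=\hat G_p$. This half consists of $K$ slots with midpoints $t_j=T_p+(K+j-\frac12)\tau$, $j=1,\dots,K$. A fresh symbol $\xi_j$ is generated from the increment of $\zeta$ over $[t_j-\tau,t_j-\tau/2]$. Let $x_j,\Gamma_j,V_j$ be the probe evaluated at $(\xi_j,\hat G_p,R_d(t_j))$. In slot $j$, put
$$S(t)=\exp\big(\cos^2(\pi(t-t_j)/\tau)\,[x_j]_\times\big),$$
so that $U(t_j)=V_j$.

The filter update is
$$z_p=F(\hat G_p)+\frac1K\sum_{j=1}^K\Gamma_j\big(y(t_j)-h(\hat R(t_j))\big),\qquad\hat G_{p+1}\in\arg\min_{G\in SO(3)}\|F(G)-z_p\| , \tag{12}$$
with any Borel choice of minimizer.

Let $\ell$ be a common Lipschitz constant of $h$ and $F$, and put $K_0=\max\{1,b,(4b\ell/\mu)^2\}$.

**Theorem 1.** Let $h$ be observable, let Assumption 2 hold, and let $0<\tau\le\Delta$ and $Ka^2\ge K_0$. Suppose that the motion is adapted and that $\|\Omega(t)-u(t)\|_{\rm rms}\le\omega$ for $t\ge t_*$, where $\omega>0$. Then, from every initial attitude,
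$$\|R(t)-\hat R(t)\|_{\rm rms}\le C_1\Big(\frac{N}{a\sqrt K}+\omega K\tau\Big)$$
after a time depending only on $t_*,\omega,K,\tau$. The constant $C_1$ depends only on $b,\ell,\mu$.

*Proof.* Define the offset $G=RU^\top$, so that $\|R-\hat R\|=\|G-\hat G\|$. By (1),
$$\|G(t)-G(t')\|_{\rm rms}\le\omega|t-t'|\qquad\text{for }t,t'\ge t_* .$$
Put $\theta=2K\tau\omega$ and $\rho_p=\|G(T_p)-\hat G_p\|_{\rm rms}$.

Consider a frame with $T_p\ge t_*$. Write $G_j^-=G(t_j-\tau)$ and
$$Y_j=\Gamma_j\big(h(G_j^-V_j)-h(\hat G_pV_j)+n(t_j)\big)-\big(F(G_j^-)-F(\hat G_p)\big).$$
Since $y(t_j)=h(G(t_j)V_j)+n(t_j)$, one has
$$\begin{aligned}z_p-F(G(T_{p+1}))={}&\frac1K\sum_jY_j+\frac1K\sum_j\big(F(G_j^-)-F(G(T_{p+1}))\big)\\&+\frac1K\sum_j\Gamma_j\big(h(G(t_j)V_j)-h(G_j^-V_j)\big).\end{aligned}$$

The variables $G_j^-$ and $\hat G_p$ are $\mathcal F_{t_j-\tau}$-measurable. So is $n(t_j)$, because $\tau\le\Delta$. The symbol $\xi_j$ is independent of this $\sigma$-field, so (7) gives $\mathbb E[Y_j\mid\mathcal F_{t_j-\tau}]=0$. Also, $Y_j$ is measurable at time $t_j=t_{j+1}-\tau$. The $Y_j$ are therefore orthogonal.

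Conditional centering does not increase a second moment, so (8) gives
$$\|Y_j\|_{\rm rms}\le\frac ba\big(\ell(\rho_p+\theta)+N\big).$$
The RMS value of the first average is at most $K^{-1/2}$ times this bound. That of the second average is at most $\ell\theta$. In the third average the drift may be correlated with $\xi_j$. The deterministic bound in (8) shows that its RMS value is at most
$$\frac{b\ell\omega\tau}{a^2}=\frac{b\ell\theta}{2Ka^2}\le\frac{\ell\theta}2 .$$

By (6) and the minimizing property in (12),
$$\mu\|\hat G_{p+1}-G(T_{p+1})\|\le2\|z_p-F(G(T_{p+1}))\| .$$
Since $2b\ell/(\mu a\sqrt K)\le\frac12$, it follows that
$$\rho_{p+1}\le\tfrac12\rho_p+\beta,\qquad\beta=\frac{2bN}{\mu a\sqrt K}+\Big(\frac12+\frac{3\ell}\mu\Big)\theta .$$
One always has $\rho_p\le2$ and $\beta\ge\theta/2$. Hence $\rho_p\le3\beta$ after a number of frames depending only on $\theta$.

Finally, in frame $p$ one has $\|\hat G(t)-\hat G_p\|\le\|\hat G_{p-1}-\hat G_p\|$. Consequently,
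$$\|\hat G(t)-G(t)\|_{\rm rms}\le\rho_{p-1}+2\rho_p+2\theta\le9\beta+2\theta$$
in all later frames. ∎

## V. Filter-based Controller for Attitude Tracking

The time profiles in Section IV-C have zero velocity at their endpoints, so $u$ is Lipschitz. Moreover, $\|u-\Omega_d\|$ is at most $\pi^2/(2K\tau)$ during a correction and at most $\pi\|x_j\|/\tau$ in slot $j$. Since $Ka\ge1$, (8) gives
$$\|u-\Omega_d\|_{\rm rms}\le\pi^2a/\tau,\qquad\|\hat R-R_d\|_{\rm rms}\le\pi a . \tag{13}$$
All rotation vectors have norm at most $\pi$. There are therefore positive deterministic bounds $\|u\|\le\bar u$ and $\|\dot u\|\le\bar u_1$, depending only on $\tau$ and the reference. Put $\Lambda=\overline J(\bar u^2+\bar u_1)$, and consider the control law
$$\mathcal T=-k(\Omega_m-u),\qquad k\ge2\overline J\bar u . \tag{14}$$

**Theorem 2.** Let $h$ be observable, and let Assumptions 1 and 2 hold with $\Delta>0$.

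(a) Let $0<\tau\le\Delta$ and $Ka^2\ge K_0$, and put $\omega=3\sqrt\chi\,\big(N_0+(D+\Lambda)/k\big)$. The controller (11), (12), (14) achieves
$$\varepsilon=\pi a+C_1\Big(\frac N{a\sqrt K}+\omega K\tau\Big),\qquad\nu=\frac{\pi^2a}\tau+\omega .$$

(b) There is a constant $C$, depending only on $h$ and $\chi$, with the following property. If $N_0>0$, $0<\varepsilon\le\min\{1,N\}$, $\nu>0$, and
$$\varepsilon^3\,\nu\,\min\{\varepsilon,\nu\Delta\}\ \ge\ C\,N^2N_0 , \tag{15}$$
then, for every finite $D$, the parameters can be chosen to achieve $(\varepsilon,\nu)$.

*Proof.* (a) Let $w=\Omega-u$ and $\mathcal U=\frac12w^\top Jw$. From (3) and (14),
$$J\dot w=J\Omega\times\Omega-J\dot u-kw-kn_0+d .$$
The gyroscopic term satisfies
$$w^\top(J\Omega\times\Omega)=w^\top(J\Omega\times u)\le\overline J\bar u\|w\|(\|w\|+\bar u).$$
With $f=k\|n_0\|+\|d\|+\Lambda$, Young's inequality gives
$$\dot{\mathcal U}\le-\frac k2\|w\|^2+f\|w\|\le-\frac{k}{2\overline J}\,\mathcal U+\frac{f^2}k .$$
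The first inequality excludes finite escape for locally integrable errors. The command in each slot and each correction is fixed by earlier data, so the controller is well posed.

Integrating the second inequality and taking expectations yields
$$\mathbb E\|w(t)\|^2\le\chi\|w(0)\|^2e^{-kt/(2\overline J)}+4\chi\Big(N_0+\frac{D+\Lambda}k\Big)^2 .$$
Thus $\|w(t)\|_{\rm rms}\le\omega$ after a time that is the same for all admissible errors. Theorem 1 and (13) give the claim.

(b) Let $\alpha=\min\{\varepsilon,\nu\Delta\}$ and $C_2=\max\{K_0,9C_1^2\}$. Select
$$a=\frac\alpha{20},\qquad\tau=\frac\alpha\nu,\qquad K=\Big\lceil\frac{C_2N^2}{a^2\varepsilon^2}\Big\rceil,\qquad k=\max\Big\{2\overline J\bar u,\frac{D+\Lambda}{N_0}\Big\}.$$
Then $\tau\le\Delta$, $Ka^2\ge K_0$, and $\omega\le6\sqrt\chi N_0$. Both $\pi a$ and $C_1N/(a\sqrt K)$ are at most $\varepsilon/3$. Since $K\le800C_2N^2/(\alpha\varepsilon)^2$,
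$$C_1\omega K\tau\le4800\sqrt\chi\,C_1C_2\frac{N^2N_0}{\alpha\nu\varepsilon^2}\le\frac\varepsilon3$$
when $C$ in (15) is large enough.

For the angular velocity, $\pi^2a/\tau\le\nu/2$. Condition (15) also gives $\nu\ge CN^2N_0/\varepsilon^4\ge CN_0$. Hence $\omega\le\nu/2$ if $C\ge12\sqrt\chi$. ∎

The ultimate RMS torque is at most $k(\omega+N_0)$. The error levels are needed only for the tuning in part (b), as the next statement shows.

**Corollary 1.** Under the hypotheses of Theorem 2, for every $\eta>0$ there is one controller, independent of $N$, $N_0$, and $D$, whose ultimate RMS attitude error is at most $\eta(1+N+N_0+D)$.

*Proof.* Choose the parameters in the following order:

- $a\le\min\{1,\eta/(2\pi)\}$;
- $K$ with $Ka^2\ge\max\{K_0,C_1^2/\eta^2\}$;
- $\tau\le\Delta$ with $3\sqrt\chi C_1K\tau\le\eta/2$;
- $k\ge\max\{1,\Lambda,2\overline J\bar u\}$.

Then apply Theorem 2(a). ∎

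## VI. Optimality of the Tracking Accuracy

The next theorem applies to all controllers, whatever their memory, torque, and use of randomness.

**Theorem 3.** (a) If $h$ is not observable, no controller achieves $\varepsilon<\sqrt3/2$, even without errors.

(b) There is $c>0$, depending only on $h$, with the following property. Let $N_0,\nu>0$ and $0<\varepsilon\le c\min\{1,N\}$, and suppose that
$$\nu\ge\gamma\varepsilon,\qquad D\ge\underline J\,N_0\big(\gamma+N_0/\varepsilon\big). \tag{16}$$
If some controller achieves $(\varepsilon,\nu)$, then
$$\varepsilon^3\,\nu\,\min\{\varepsilon,\nu\Delta\}\ \ge\ c\,N^2N_0 . \tag{17}$$

*Proof.* (a) Let $A\ne\mathbf I_3$ be a symmetry of $h$. Replacing $A$ by a power, assume that $\|A-\mathbf I_3\|\ge\sqrt3$. Without errors, the initial attitudes $R(0)$ and $AR(0)$ produce the same measurements and the same torque. The resulting motions are $R(t)$ and $AR(t)$, so $\sqrt3\le2\varepsilon$.

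(b) The admissible class shrinks as $\Delta$ grows. It therefore suffices to treat $\Delta>0$, and the case $\Delta=0$ follows by letting $\Delta\downarrow0$ in (17).

Take $J=\underline J\,\mathbf I_3$ and any initial condition, and let $t_s$ be as in Definition 2. Put
$$\alpha=\min\{\varepsilon,\nu\Delta\},\qquad\delta=8\varepsilon,\qquad\lambda=\frac{\delta\nu+N_0}{\alpha\delta},$$
$$t_a=t_s+\frac\varepsilon\nu,\qquad t_b=t_a+\frac{2\delta}{N_0}.$$
Let $\ell$ be a Lipschitz constant of $h$. For small $c$ one has $\delta\le1$ and $\ell\delta\le N/2$. Below, $C'$ denotes constants depending only on $h$.

The proof constructs two admissible scenarios. Their attitudes drift apart by about $\delta$, and the controller cannot distinguish them unless (17) holds.

*Step 1: the first scenario.* Under a probability $\mathbb P$, let $W$ be an $m$-dimensional Brownian motion independent of $\zeta$. Take $n_0=0$, $d=0$, and $n=X$, where
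$$dX=-\lambda X\,dt+\eta\sqrt{2\lambda}\,dW,\qquad X(0)=0,\qquad\eta=\frac N{2\sqrt m}. \tag{18}$$
Then $\|X\|_{\rm rms}\le N/2$, and the scenario is admissible once the whole path of $W$ is placed in $\mathcal F_0$.

Let $(R,\Omega)$ be the resulting motion. It satisfies (5). By causality, it is adapted to the natural filtration $(\mathcal H_t)$ of $(W,\zeta)$. Unless stated otherwise, RMS values refer to $\mathbb P$.

*Step 2: a slow rotation.* For $t\ge t_a$, define the predictor
$$\bar R(t)=\begin{cases}R_d(t),&\varepsilon\le\nu\Delta,\\ R(t-\Delta)R_d(t-\Delta)^\top R_d(t),&\varepsilon>\nu\Delta,\end{cases}$$
and write $\dot{\bar R}=\bar R[\bar\Omega]_\times$. In the second case $t-\Delta\ge t_s$. By (1) and (5), in both cases
$$\|R-\bar R\|_{\rm rms}\le\alpha,\qquad\|\bar\Omega-\Omega_d\|_{\rm rms}\le\nu .$$

Define the deterministic signal
$$v(t)=N_0\sin^2\!\Big(\pi\frac{t-t_a}{t_b-t_a}\Big)R_d(t)^\top\mathbf e_1\quad\text{on }[t_a,t_b],$$
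and $v=0$ elsewhere. Then $\|v\|\le N_0$, $\int\|v\|=\delta$, and $\|\dot v\|\le N_0(\gamma+N_0/\varepsilon)$.

Let $A$ and $\bar A$ equal $\mathbf I_3$ up to time $t_a$, and afterwards solve
$$\dot A=A[Rv]_\times,\qquad\dot{\bar A}=\bar A[\bar Rv]_\times .$$
The motions $AR$ and $\bar A\bar R$ have body rates $\Omega+v$ and $\bar\Omega+v$. By (1),
$$\|A-\mathbf I_3\|,\ \|\bar A-\mathbf I_3\|\le\delta,\qquad\|A-\bar A\|_{\rm rms}\le\alpha\delta,\qquad\|A(t_b)-e^{\delta[\mathbf e_1]_\times}\|_{\rm rms}\le\varepsilon\delta . \tag{19}$$

*Step 3: the signal that cannot be cancelled.* For $t\ge t_a$, put
$$\kappa=h(\bar A\bar R)-h(\bar R),\qquad s=h(AR)-h(R)-\kappa ,$$
and put $\kappa=s=0$ before $t_a$. An admissible error can cancel the predicted change $\kappa$ of the output, and $s$ is the remainder. By (2) and (19), $\|s\|_{\rm rms}\le C'\alpha\delta$.

Define the $C^2$ matrix function $H$ by $H(R)x=\frac d{dr}h(Re^{r[x]_\times})|_{r=0}$. Then
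$$\dot s=\big(H(AR)-H(R)\big)\Omega-\big(H(\bar A\bar R)-H(\bar R)\big)\bar\Omega+\big(H(AR)-H(\bar A\bar R)\big)v .$$
Split each of $\Omega$ and $\bar\Omega$ into $\Omega_d$ and a remainder, and apply (2) to the coefficient of $\Omega_d$. Since $\gamma\alpha\le\nu$,
$$\|\dot s\|_{\rm rms}\le C'(\delta\nu+\gamma\alpha\delta+N_0)\le C'(\delta\nu+N_0).$$
Let $g=(\dot s+\lambda s)/(\eta\sqrt{2\lambda})$. The choice of $\lambda$ gives $\mathbb E\|g\|^2\le C'\alpha\delta(\delta\nu+N_0)/N^2$. Therefore
$$\mathcal I:=\mathbb E\int_{t_a}^{t_b}\|g\|^2dt\le C'\Big(\frac{\alpha\varepsilon^3\nu}{N^2N_0}+\frac{\alpha\varepsilon^2}{N^2}\Big). \tag{20}$$

*Step 4: change of measure.* Let $dZ=Zg^\top dW$ with $Z(0)=1$. Let $\varsigma$ be the smaller of $t_b$ and the first time at which $|Z-1|=\frac12$. Define $d\mathbb Q=Z(\varsigma)\,d\mathbb P$, so that $\frac12\mathbb P\le\mathbb Q\le\frac32\mathbb P$. Chebyshev's inequality and the Itô isometry give
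$$\mathbb P\{\varsigma<t_b\}\le4\,\mathbb E(Z(\varsigma)-1)^2\le9\,\mathcal I . \tag{21}$$

The stopped process $Z$ is a bounded martingale. Put $W'(t)=W(t)-\int_0^{t\wedge\varsigma}g$. By Girsanov's theorem [19, Thm. 3.5.1], $(W',\zeta)$ is an $\mathcal H_t$-Brownian motion under $\mathbb Q$.

Let $X'$ solve (18) with $W'$ in place of $W$. Up to time $\varsigma$,
$$\tfrac d{dt}(X-X')=-\lambda(X-X')+\dot s+\lambda s,$$
so $X'=X-s$ on $[0,\varsigma]$.

*Step 5: the second scenario.* Under $\mathbb Q$, take
$$n'=X'-\kappa,\qquad n_0'=-v,\qquad d'=J\dot v . \tag{22}$$
Use the filtration obtained by adjoining the whole path of $W'$ to $\mathcal H_t$. The increments of $\zeta$ after $t$, those of $W'$ after $t$, and $\mathcal H_t$ are mutually independent under $\mathbb Q$. Hence $\zeta$ remains a Brownian motion in this filtration.

The process $X'$ is measurable at time zero, and $\kappa(t)$ is measurable at time $t-\Delta$. Also $\|\kappa\|\le\ell\delta\le N/2$, and $\|d'\|\le D$ by (16). Thus (22) is admissible, and the resulting motion $(R',\Omega')$ satisfies (5) under $\mathbb Q$.

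On $[0,\varsigma]$, the pair $(AR,\Omega+v)$ with the errors (22) produces the measurements
$$\Omega+v+n_0'=\Omega,\qquad h(AR)+n'=h(R)+X .$$
These are exactly the measurements of the first scenario, so the torque is the same. The inertia is spherical, so this pair solves (3) with the disturbance $d'$. By uniqueness, $R'=AR$ on $[0,\varsigma]$.

*Step 6: conclusion.* On the event $\{\varsigma=t_b\}$ one has, at time $t_b$,
$$7\varepsilon\le2\sin(\delta/2)\le\|A-e^{\delta[\mathbf e_1]_\times}\|+\|R'-R_d\|+\|R-R_d\| .$$
By (19), (5), and $\mathbb P\le2\mathbb Q$, the RMS value of the right-hand side is at most $(\delta+\sqrt2+1)\varepsilon\le3.5\varepsilon$. Hence $\mathbb P\{\varsigma=t_b\}\le\frac14$, and (21) gives $\mathcal I\ge\frac1{12}$.

The last term in (20) satisfies $\alpha\varepsilon^2/N^2\le c^3$. For small $c$, (17) follows. ∎

**Corollary 2.** Let $N,N_0,D>0$ and $0<\varepsilon\le c\min\{1,N\}$. If $\Delta=0$, or if the controller does not use $\zeta$, then $(\varepsilon,\nu)$ is not achieved for any finite $\nu$.

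*Proof.* Achievability is preserved when $\nu$ is increased and $N_0$ is decreased, so (16) may be assumed. For $\Delta=0$, (17) is false.

Now consider a controller that does not use $\zeta$. Any error processes can be placed in $\mathcal F_0$ after adjoining a new independent generator, and this does not change the motion. Such a controller would therefore achieve $(\varepsilon,\nu)$ for $\Delta=0$ as well. ∎

**Remark 1 (colored noise).** If $\varepsilon\le\nu\Delta$, then $\kappa$, $n_0'$, and $d'$ are deterministic. The converse then uses only first-order Gauss–Markov noise and deterministic drifts. In the range of Theorem 3(b), the optimal accuracy under unknown exogenous colored noise is therefore
$$\varepsilon^2\asymp N\sqrt{N_0/\nu}.$$
An adversary with $\Delta\ge\varepsilon/\nu$ can worsen this by at most a constant factor. A faster adversary changes the law to $\varepsilon^3\asymp N^2N_0/(\nu^2\Delta)$.

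**Remark 2 (known inertia).** The bound (17) also holds for a controller designed for any single known $J$, provided that $\nu\ge\gamma\varepsilon$ and $D\ge3\overline JN_0(\gamma+\nu+N_0/\varepsilon)$. In (22), use
$$d'=J\dot v+J\Omega\times\Omega-J(\Omega+v)\times(\Omega+v).$$
Then $\|d'\|\le\overline J(\|\dot v\|+2\|v\|\|\Omega\|+\|v\|^2)$. Its RMS value under $\mathbb Q\le\frac32\mathbb P$ is at most $D$, and the rest of the proof is unchanged.

**Remark 3 (weak disturbances).** If the condition on $D$ in (16) fails, Theorem 3 can be applied with a smaller $N_0$, but the two bounds no longer match. Fix positive $N,N_0,D,\Delta$ and let $\varepsilon\to0$. The converse then requires $\nu\gtrsim\varepsilon^{-7/2}$, whereas Theorem 2 uses $\nu\asymp\varepsilon^{-4}$. This gap is not closed here.

## VII. Summary of Implementation

**Algorithm 1: randomized filter-based controller**

*Initialization.* Select $a,\tau,K,k$ as in the proof of Theorem 2(b) or Corollary 1. Set $\hat G_{-1}=\hat G_0=\mathbf I_3$. Apply (14) at all times, with $u$ given by (11).

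*For* $p=0,1,2,\dots$:

1. Over a time $K\tau$, move $\hat G$ from $\hat G_{p-1}$ to $\hat G_p$.
2. In each of the next $K$ slots, draw a fresh symbol, command the probing rotation and its return, and sample $y$ at the midpoint.
3. Form $z_p$ in (12), with the weights (9) for vector measurements or (10) in general.
4. Compute $\hat G_{p+1}$ from (12).

For vector measurements, step 4 is Wahba's problem and takes one singular value decomposition per frame [20]. The measurements must not be normalized, since the errors have to remain additive. The vector probe needs no preview of the reference, and the general probe needs half a slot.

## VIII. Conclusion

This paper addressed attitude tracking when every sensor carries an unstructured additive error of bounded RMS value. For any observable sensor and any positive reaction delay, random probing reduces the attitude error to an arbitrary level from every initial condition, given sufficient torque. The cost is angular velocity jitter. For accuracies below the sensor error level and under (16), the proposed controller pays the least possible cost up to a constant factor.

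The results are analytical, and the constants have not been optimized. Open questions include the weak-disturbance regime of Remark 3 and the optimal accuracy under a prescribed torque limit.

## Appendix: Driftless Systems on Compact Manifolds

Let $\mathcal M$ be a compact submanifold, without boundary, of a Euclidean space. Consider
$$\dot x=\sum_iu_if_i(x)+w,\qquad y=h(x)+n .$$
The vector fields $f_i$ are smooth and $h$ is continuous. The disturbance $w$ is adapted and tangent to $\mathcal M$, with $\|w\|\le N_0$. The error $n$ satisfies Assumption 2 with $\Delta>0$.

A *word* is a finite composition of forward or backward flows of the $f_i$. The system is *controllable* if the words act transitively on $\mathcal M$. It is *observable* if, for all $x\ne x'$, some word $g$ gives $h(gx)\ne h(gx')$.

**Proposition 1.** Let the system be controllable and observable. For every $x_d\in\mathcal M$ and $\varepsilon>0$, there is a randomized controller with bounded input such that
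$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\|x-x_d\|^2\le\varepsilon^2$$
for every initial state and all such $w$ and $n$.

*Proof.* Suppose that $h(gx')-h(x')=h(gx)-h(x)$ for all words $g$. Then $h(gx')=h(gx)+q$ for a fixed vector $q$. By transitivity, choose $g$ so that $gx$ maximizes $q^\top h$. This gives $\|q\|^2\le0$, and observability yields $x=x'$. Thus output differences separate points.

Fix $\rho>0$. By transitivity and compactness, there are $r>0$ and finitely many steering words with the following property: each ball of radius $r$ in $\mathcal M$ is mapped by one of them into the $\rho$-ball about $x_d$.

By compactness again, there are words $g_1,\dots,g_L$ and $\mu>0$ such that $F(x)=(h(g_ix)-h(x))_i$ satisfies $\|F(x)-F(x')\|\ge\mu$ whenever $\|x-x'\|\ge r$. Let $g_0$ be the identity.

Use frames of length $T=\rho/(1+N_0)$. Each frame begins with $K+2$ slots of length $\tau\le\Delta$:

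- The first slot is idle.
- In each of the next $K$ slots, draw $\xi_j$ uniformly from $\{0,\dots,L\}$, with the timing of Section IV-C. Execute $g_{\xi_j}$, sample $y$ at the midpoint, and execute $g_{\xi_j}^{-1}$.
- Form $z=K^{-1}\sum_j\Gamma_jy(t_j)$ with the weights (10) for $a=1$, and let $\hat x$ minimize $\|F(\hat x)-z\|$. In the last slot, execute the steering word for the ball about $\hat x$.

The input is zero during the rest of the frame.

Executing a word faster does not change $\int\|u\|$. By Gronwall's inequality, for fixed $K$, the effect of $w$ during the slots tends to zero uniformly as $\tau\to0$. Let $x^\circ$ be the state at the start of the frame. The orthogonality argument of Theorem 1 gives
$$\|z-F(x^\circ)\|_{\rm rms}\le\frac{(L+1)^{3/2}(\max\|h\|+N)}{\sqrt K}+o(1)\qquad(\tau\to0).$$

Choose $K$ large and then $\tau$ small, with $(K+2)\tau\le\rho^2T$. With probability at least $1-\rho^2$ one has $\|z-F(x^\circ)\|<\mu/2$, and hence $\|\hat x-x^\circ\|<r$. On this event, the state is within $2\rho$ of $x_d$ after the steering and within $3\rho$ until the frame ends.

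The mean-square error averaged over each frame is therefore at most $\big(9+2\,{\rm diam}(\mathcal M)^2\big)\rho^2$. Taking $\rho$ small proves the claim. ∎
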